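\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{{\LARGE \textsf{Counting processes that favour recent arrivals; a sharp inequality on the influence of the past}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simple counting processes whose stochastic intensity is bounded and does not decrease when a past arrival is moved towards the present or a new one is added. Redraw the history up to time $s$ independently, and keep the driving Poisson noise after $s$. We prove that, in root mean square, the number of later arrivals that change is at most $C\sqrt{\log(2+EN_s)}$ times the net change in their number. The constant is universal and the order of the logarithmic factor is optimal. No Markov, continuity or decay assumption is made. For stationary ergodic processes in this class, we deduce a bound on the loss of memory that involves only the mean and the variance of the counts. If $\Var N(0,\ell]=O(\ell^2/(\log \ell)^{3+\eta})$ for some $\eta>0$, such a process is a causal factor of its noise, and its intensity has finite-memory approximations with an explicit error.
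\end{abstract}

MSC 2020 \textit{subject classification}: 60G55, 60E15, 60G10, 60K10.

\section{Introduction}

Let $N$ be a simple counting process on $(0,\infty)$, identified with the set of its arrival times. We write $N(s,t]$ for the number of arrivals in $(s,t]$, and $N_t=N(0,t]$. The \textit{history} at time $t$ is the set $h_t=N\cap(0,t]$. The law of $N$ is specified by a measurable \textit{rule} $\mu$ with values in a bounded interval $[0,b]$: the stochastic intensity at time $t$, with respect to the internal filtration, is $\mu_t(h_{t-})$.

For two histories, write $h''\trianglerighteq h'$ if
\begin{equation}\label{order}
|h''\cap(u,\infty)|\ \ge\ |h'\cap(u,\infty)|\qquad\hbox{for every }u .
\end{equation}
Thus $h''$ arises from $h'$ by postponing some arrivals and adding others. Functions of the history that are nondecreasing for this order will be called \textit{increasing}. We say that the rule \textit{favours recent arrivals} if, for every $t$,
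\begin{equation}\label{rec}
h''\trianglerighteq h'\quad\Longrightarrow\quad \mu_t(h'')\ge\mu_t(h').
\end{equation}

De Santis and Spizzichino \cite{DS} considered this inequality, for histories with equally many arrivals, in models with a hidden change point. In the basic such model the rate passes from a constant $\lambda_0>0$ to a constant $\lambda_1\ge\lambda_0$ at an unobserved time $U$ with arbitrary distribution $G$. Bayes' formula gives
\begin{equation}\label{odds}
\frac{P(U\le t\,|\,h)}{P(U>t\,|\,h)}=\frac{1}{1-G(t)}\int_{(0,t]}\Big(\frac{\lambda_1}{\lambda_0}\Big)^{|h\cap(u,t)|}e^{-(\lambda_1-\lambda_0)(t-u)}\,G(du),
\end{equation}
so (\ref{rec}) holds. It also holds for pure birth processes with nondecreasing rates, for renewal processes with nonincreasing hazard rate, and for nonlinear Hawkes processes with a nonnegative nonincreasing kernel and a nondecreasing link function. Our question is what (\ref{rec}) alone implies about the way the future depends on the past.

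To measure this dependence, let $\Pi$ be a unit Poisson process on $(0,\infty)\times(0,b]$, called the \textit{noise}. The process $N$ is built by inspecting the points $(u,z)$ of $\Pi$ in time order and accepting $u$ as an arrival when $z\le\mu_u(h_{u-})$. Fix $0<s<t$. Let $N$ and $N'$ be two copies whose noises are independent up to time $s$ and identical afterwards, and set
\[
D=|(N\triangle N')\cap(s,t]|,\qquad D_0=N(s,t]-N'(s,t].
\]
These are the \textit{gross} and the \textit{net} effect of redrawing the past. Clearly $|D_0|\le D$. Our main result is a converse. Here $H$ denotes Shannon entropy, with natural logarithms. Recall that $H(N_s)\le 1+\log(1+EN_s)$.

\begin{theorem}\label{t1}
\begin{itemize}
\item[a)] For every bounded rule satisfying (\ref{rec}), and all $0<s<t$,
\begin{equation}\label{main}
E D^2\ \le\ 2^{19}\,\big(1+H(N_s)\big)\,E D_0^2 .
\end{equation}
Moreover $ED_0^2\le2\Var N(s,t]$.
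\item[b)] There are a constant $c>0$ and examples as in a), with $EN_s$ arbitrarily large, for which $ED^2\ge c\log(EN_s)\,ED_0^2>0$.
\end{itemize}
\end{theorem}

Next let $N$ be stationary on $\mathbb R$, with history $h_t=N\cap(-\infty,t]$ and intensity $\mu_t=f(h_{t-}-t)$. Here $f$ is a measurable function on the locally finite subsets of $(-\infty,0)$. Put
\[
\rho=EN(0,1],\qquad V(\ell)=\Var N(0,\ell].
\]
Take two copies with independent histories at time $0$, continue them with the same noise, and define
\[
\omega(L)=E|\mu_L-\mu'_L|,\qquad \bar\omega(L)=\frac1L\int_0^L\omega(u)\,du .
\]
Thus $\omega(L)$ is the rate at which the copies still disagree at time $L$.

\begin{theorem}\label{t2}
Let $N$ be stationary and ergodic, and let $f$ be increasing with values in $[0,b]$.
\begin{itemize}
\item[a)] For every $L>0$,
\begin{equation}\label{forget}
\omega(L)\ \le\ 2^{10}\sum_{\ell\in\{L,2L,4L,\dots\}}\frac{\sqrt{\big(2+\log(1+2\rho\ell)\big)\,V(\ell)}}{\ell}.
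\end{equation}
In particular, if $V(\ell)=O(\ell^{2\alpha})$ with $\alpha<1$, then $\omega(L)=O(L^{\alpha-1}\sqrt{\log L})$.
\item[b)] If $V(\ell)=O(\ell^2/(\log\ell)^{3+\eta})$ for some $\eta>0$, then $\omega(L)\to0$, and $N$ is a translation-equivariant, non-anticipating function of its noise.
\item[c)] For every $L>0$,
\[
E\Big(\mu_0-E\big[\mu_0\,\big|\,N\cap(-L,0)\big]\Big)^2\ \le\ 2b\,\bar\omega(L)\log\frac{9b}{\bar\omega(L)} .
\]
\end{itemize}
\end{theorem}

The following remark explains how these results relate to the change-point model.

\begin{remark}\label{r1}
In the model (\ref{odds}) the past acts on the future through a single number, the posterior odds. Of two futures driven by the same noise, one therefore contains the other, and $D=|D_0|$. Under (\ref{rec}) alone there need be no such number. Moreover two independent histories are seldom comparable: for a Poisson process with $n$ expected arrivals, the probability is of order $n^{-1/2}$. Theorem~\ref{t1} shows that the identity $D=|D_0|$ nevertheless survives, in root mean square, up to a factor $\sqrt{\log n}$. If the rule is monotone only under the addition of arrivals, the factor can be of order $\sqrt n$ (Section~\ref{s5}).

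A priori inequalities were sought in \cite{DS} because the process is not Markov and its intensity is hard to compute. Theorem~\ref{t2} turns the inequality into a bound on the distance from finite memory. That bound requires no knowledge of the rule beyond $b$, since $\rho$ and $V$ are observable.
\end{remark}

The plan is the following. Section~\ref{s2} studies two independent continuations of one history, which are comparable whenever the difference of their counts sets a record. In Section~\ref{s3} we cut time into pieces according to the information they carry about $N_s$. This gives a correlation inequality for increasing functions, Proposition~\ref{corr}, and Theorem~\ref{t1} follows from it. Theorem~\ref{t2} is proved in Section~\ref{s4}. Section~\ref{s5} gives two applications and shows that both postponement and addition are needed in (\ref{rec}).

Monotone constructions from Poisson noise, and the resulting association of self-exciting processes, are due to Kwieci\'nski and Szekli \cite{KS}. Loss of memory under a common noise is the subject of Br\'emaud and Massouli\'e \cite{BM}. Their criteria rest on Lipschitz and integrability conditions on the rule, or on bounded memory. For attractive chains in discrete time with continuous rules, see Hulse \cite{Hu} on ergodic properties, Bramson and Kalikow \cite{BK} on nonuniqueness, and Gallo and Takahashi \cite{GT} on the link between uniqueness and coding by independent variables. Theorem~\ref{t2} needs neither continuity nor uniqueness, and obtains its rate from second moments. Proposition~\ref{corr} is related in spirit to the lower bounds of Talagrand \cite{Ta} and Keller \cite{Ke} for correlations of monotone events on the discrete cube. For general facts on intensities and likelihoods we refer to \cite{Br,Ja}.

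\section{Two independent continuations of a history}\label{s2}

In this section and the next, the rule is bounded and satisfies (\ref{rec}). Given a time $r$ and a history $h$ up to $r$, the \textit{continuation} of $(r,h)$ is obtained by applying the acceptance procedure to the noise after $r$. It realizes the conditional law of the process given $h_r=h$. This remains true at stopping times, by the strong Markov property of the noise.

The first two lemmas are standard. For the first see \cite{KS}, and for the device in the second see \cite{Ne}.

\begin{lemma}\label{mono}
Let $h''\trianglerighteq h'$ be histories up to time $r$, continued with noises $\Pi''\supset\Pi'$. Every arrival after $r$ in the continuation of $h'$ is also an arrival in the continuation of $h''$, and the two histories remain ordered.
\end{lemma}

\textbf{Proof.} Proceed by induction over the points of $\Pi''$, of which there are finitely many in each bounded time interval. While the histories are ordered, (\ref{rec}) shows that a point accepted by the smaller one is accepted by the larger one. Adding a point to both histories, or to the larger one only, preserves (\ref{order}). \fbox{}

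\begin{lemma}\label{dom}
Let $A,B$ be bounded functions of one or two independent noises. If neither $A+B$ nor $A-B$ decreases when points are added, then $\Var B\le\Var A$.
\end{lemma}

\textbf{Proof.} The Harris--FKG inequality \cite[Theorem 20.4]{LP} states that two square-integrable nondecreasing functions of a Poisson process have nonnegative covariance. Hence $\Var A-\Var B=\Cov(A+B,A-B)\ge0$. \fbox{}

\medskip

For the rest of the section fix $r<s$ and a history $h$ up to $r$. Let $X,X'$ be continuations of $(r,h)$ with \textit{independent} noises, and write $X_u,X'_u$ for their histories at time $u$. Set
\[
Z_u=|X_u|-|X'_u|,\qquad r\le u\le s .
\]
Almost surely all jumps of $Z$ are $\pm1$. Call $u$ a \textit{record time} if $|Z_u|=\max_{r\le w\le u}|Z_w|$.

\begin{remark}\label{record}
At a record time $u$ the histories $X_u$ and $X'_u$ are comparable. Suppose for instance that $Z_u\ge0$. For $r\le w\le u$ their counts in $(w,\infty)$ differ by $Z_u-Z_w\ge0$, and for $w<r$ they differ by $Z_u\ge0$. Hence $X_u\trianglerighteq X'_u$.
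\end{remark}

For $r\le t\le t'\le s$, define
\[
p(t,t')=P\big(X_u\hbox{ and }X'_u\hbox{ are comparable for some }u\in[t,t']\big).
\]
Let $I(t)$ be the mutual information between the history $X_t$ and the final count $|X_s|$. The next lemma says that a record is likely still to come as long as little is known about the final count. Waiting until independent copies reach a favourable position is the idea of Ornstein's coupling \cite{Li}. Step (\ref{half}) below is adapted from the proof of L\'evy's maximal inequality.

\begin{lemma}\label{info}
If $I(t)\le1/256$, then $p(t,s)\ge1/4$.
\end{lemma}

\textbf{Proof.} The mutual information between $Z_s$ and $(X_t,X'_t)$ is at most $2I(t)$. By Pinsker's inequality, their joint law and the product of their laws differ by at most $\sqrt{I(t)}\le1/16$ on every event.

Let $R=\max_{r\le u\le t}|Z_u|$, and let the integer $x\ge 0$ be a median of $R$. If $x=0$, then $t$ is itself a record time with probability at least $1/2$. Suppose $x\ge1$. On $\{R\ge x\}$ let $\tau\le t$ be the first time at which $|Z|=x$, and let $e$ be the sign of $Z_\tau$. Since $\tau$ is a record time, the copy with more arrivals has the larger history.

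Given the past at $\tau$, the numbers of arrivals of the two copies in $(\tau,s]$ are independent. By Lemma~\ref{mono}, that of the leading copy is stochastically larger. It is therefore at least as large as the other with probability at least $1/2$, and
\begin{equation}\label{half}
P(R\ge x,\ eZ_s\ge x)\ \ge\ \tfrac12P(R\ge x).
\end{equation}
Now $R$ and $e$ are functions of $(X_t,X_t')$, and $Z_s$ is symmetric. Under the product law the left side of (\ref{half}) equals $\frac12P(R\ge x)P(|Z_s|\ge x)$. It follows that
\[
\tfrac12P(R\ge x)\,P(|Z_s|<x)\le\tfrac1{16},
\]
so $P(|Z_s|<x)\le1/4$. Consequently $P(R\le x\le|Z_s|)\ge1/4$. On this event, a time at which $|Z|$ attains its maximum over $[t,s]$ is a record time. \fbox{}

\medskip

Now let $g^1,\dots,g^k$ be bounded measurable increasing functions of the history at time $s$. Write $g^i_u(h)$ for the expectation of $g^i$ along the continuation of $(u,h)$. By Lemma~\ref{mono}, each $g^i_u$ is increasing. Consider the martingales
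\[
G_u=\big(g^i_u(X_u)\big)_{i\le k},\qquad M_u=\sum_{i=1}^kg_u^i(X_u),
\]
and their analogues $G'_u,M'_u$ for $X'$. Put $v(u)=\Var M_u$, and let $\|\cdot\|$ be the $\ell^1$ norm on $\mathbb R^k$. A small probability of comparability is enough to control the whole vector $G$ by the scalar $M$.

\begin{lemma}\label{block}
If $r\le t\le t'\le s$ and $p(t,t')>0$, then
\[
E\|G_t-G_r\|\ \le\ \sqrt{8\,v(t')/p(t,t')} .
\]
\end{lemma}

\textbf{Proof.} Let $\Delta=\|G_t-G'_t\|$ and $a=E\Delta$. Since $EG'_t=G_r$, Jensen's inequality gives $E\|G_t-G_r\|\le a$.

Adding a point to the noise of $X$ raises every coordinate of $G_t$ or leaves it unchanged. It therefore changes $\Delta$ by no more than it raises $M_t$. The same holds for $X'$. Lemma~\ref{dom}, with $A=M_t+M_t'$, gives
\begin{equation}\label{v1}
\Var\Delta\le2v(t).
\end{equation}

Let $e_i$ be the sign of the $i$-th coordinate of $G_t-G'_t$. For $u\in[t,t']$ set
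\[
W_u=\sum_{i=1}^ke_i\big(g_u^i(X_u)-g_u^i(X'_u)\big).
\]
This is a martingale with $W_t=\Delta$. Conditionally on the past at time $t$ the signs are fixed, and Lemma~\ref{dom} applies with $A=M_{t'}+M'_{t'}$ and $B=W_{t'}$. Taking expectations, we get $E(W_{t'}-W_t)^2\le2(v(t')-v(t))$. Together with (\ref{v1}) this yields $E(W_{t'}-a)^2\le2v(t')$. Also $E(M_{t'}-M'_{t'})^2=2v(t')$. Hence the nonnegative submartingale
\[
S_u=|W_u-a|+|M_u-M'_u|,\qquad t\le u\le t',
\]
satisfies $ES_{t'}^2\le8v(t')$.

If $X_u$ and $X'_u$ are comparable, then the coordinates of $G_u-G'_u$ are all nonnegative or all nonpositive. In that case $|W_u|\le|M_u-M'_u|$, and so $S_u\ge a$. Histories are right-continuous and piecewise constant, so it suffices to consider rational $u$ and $u=t'$. Doob's inequality now gives $a^2p(t,t')\le8v(t')$. \fbox{}

\section{A random partition of time and proof of Theorem~\ref{t1}}\label{s3}

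We first prove an inequality that concerns only the law of the history at one time.

\begin{proposition}\label{corr}
Suppose that the rule is bounded and satisfies (\ref{rec}). Let $g^1,\dots,g^k$ be bounded measurable increasing functions of $h_s$. Then
\begin{equation}\label{corrineq}
\Big(\sum_{i=1}^kE|g^i-Eg^i|\Big)^2\ \le\ 2^{17}\,\big(1+H(N_s)\big)\,\Var\Big(\sum_{i=1}^kg^i\Big).
\end{equation}
\end{proposition}

\textbf{Proof.} Let $\sigma^2$ be the variance on the right of (\ref{corrineq}), and fix $\varepsilon>0$. We use $G$ and $M$ for the martingales of Section~\ref{s2} along the path of $N$, started at time $0$. We construct stopping times $0=s_0<s_1<\cdots$, ending at $s$.

Suppose that $s_{j-1}=r<s$, and let $I,v,p$ be the functions of Section~\ref{s2} for the starting point $(r,h_r)$. The functions $I$ and $v$ are nondecreasing and vanish at $r$. They are also continuous. Indeed the internal filtration is right-continuous and a fixed time is almost surely not an arrival, so martingale convergence applies from both sides. For $I$ one uses in addition that the final count has finite entropy.

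Let $t_0$ be the largest $t\le s$ with $I(t)\le1/256$. By Lemma~\ref{info}, $p(t_0,s)\ge1/4$. The sets
\[
B_n=\big\{u\in[t_0,s]:\ (2^n-1)\varepsilon\le v(u)\le(2^{n+1}-1)\varepsilon\big\},\qquad n=0,1,\dots,
\]
are closed intervals, possibly empty, and they cover $[t_0,s]$. Since $\sum_n2^{-n-3}=1/4$, some $B_n=[t,t']$ has $p(t,t')\ge2^{-n-3}$. Take the first such $n$ and put
\[
s_j=t,\qquad v_j=v(t),\qquad I_j=I(t).
\]
These are measurable functions of $(r,h_r)$, so $s_j$ is a stopping time.

We have $v(t')\le2^{n+1}\varepsilon$ and $2^n\varepsilon\le v_j+\varepsilon$. Lemma~\ref{block} therefore gives
\begin{equation}\label{step}
E\big[\,\|G_{s_j}-G_{s_{j-1}}\|\ \big|\ \mathcal F_{s_{j-1}}\big]\ \le\ 2^n\sqrt{128\,\varepsilon}\ \le\ \sqrt{128}\ \frac{v_j+\varepsilon}{\sqrt\varepsilon},
\end{equation}
where $(\mathcal F_u)$ is the internal filtration of $N$.

Let $J$ be the first index with $s_J=s$. The number $v_j$ is the conditional variance of $M_{s_j}-M_{s_{j-1}}$. The number $I_j$ is the conditional expected decrease, from $s_{j-1}$ to $s_j$, in the entropy of the conditional law of $N_s$. Telescoping gives
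\[
E\sum_{j\le J}v_j\le\sigma^2,\qquad E\sum_{j\le J}I_j\le H(N_s).
\]
If $j<J$, then $t_0\le s_j<s$, so $I_j\ge I(t_0)=1/256$. Hence $J$ is almost surely finite and
\[
EJ\le1+256H(N_s)\le256\big(1+H(N_s)\big).
\]
Summing (\ref{step}) over $j\le J$, we obtain
\[
\sum_{i=1}^kE|g^i-Eg^i|=E\|G_s-G_0\|\le\sqrt{128}\ \frac{\sigma^2+256\,\varepsilon\,(1+H(N_s))}{\sqrt\varepsilon}.
\]
Taking the infimum over $\varepsilon$ gives (\ref{corrineq}). \fbox{}

\begin{remark}
Suppose that $k$ increasing events have probabilities in $[1/4,3/4]$ and pairwise covariances at most $1/k$. Then (\ref{corrineq}) forces $k=O(1+H(N_s))$. In this sense a history with about $n$ arrivals has only $O(\log n)$ nearly uncorrelated increasing features.
\end{remark}

\textbf{Proof of Theorem~\ref{t1}.} a) Condition on the common noise in $(s,t]\times(0,b]$, and number its points $1,\dots,k$. Let $g^i(h)$ indicate that point $i$ is accepted in the continuation of $(s,h)$. These functions are increasing, by Lemma~\ref{mono}. The histories $h_s,h'_s$ are independent of each other and of the common noise, and
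\[
D=\sum_i|g^i(h_s)-g^i(h'_s)|,\qquad D_0=\sum_i\big(g^i(h_s)-g^i(h'_s)\big).
\]
Let $\sigma^2$ be the conditional variance of $N(s,t]=\sum_ig^i(h_s)$. Under the conditioning,
\[
ED_0^2=2\sigma^2,\qquad (ED)^2\le4\cdot2^{17}\big(1+H(N_s)\big)\sigma^2,\qquad \Var D\le2\sigma^2 .
\]
The second relation follows from Proposition~\ref{corr}, and the third from Lemma~\ref{dom}, as in (\ref{v1}). Adding these two and removing the conditioning proves (\ref{main}). Finally, $E\sigma^2\le\Var N(s,t]$.

b) For an integer $d\ge1$ put $\ell_i=4^{d+i}$ for $1\le i\le d$, and $s=\ell_d$, $t=s+d$. Let the intensity be $1$ on $(0,s]$, and set
\[
\mu_u(h)=\mathbf 1\big\{|h\cap(s-\ell_i,\infty)|\ge\ell_i\big\}\qquad\hbox{for }u\in(s+i-1,s+i].
\]
This rule satisfies (\ref{rec}), with $b=1$. Let $Y_i=N(s-\ell_i,s]$ and $\xi_i=\mathbf 1\{Y_i\ge\ell_i\}$, and define $Y_i',\xi_i'$ likewise. Let $K_i$ be the number of noise points in the $i$-th unit interval after $s$, and $K=\sum_iK_i$.

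The atoms of a Poisson law with integer mean $\ell$ are at most $\ell^{-1/2}$. So, given $K$, the probability that some $Y_i$ or $Y_i'$ lies in $[\ell_i-K,\ell_i)$ is at most $2^{1-d}K$. Outside this event, $D$ and $D_0$ are equal to
\[
\tilde D=\sum_iK_i|\xi_i-\xi'_i|,\qquad \tilde D_0=\sum_iK_i(\xi_i-\xi'_i).
\]
All four variables are bounded by $K$ in absolute value. The corresponding second moments thus differ by at most $2^{1-d}EK^3$, which tends to $0$.

Since $P(\xi_i=1)\to1/2$ uniformly in $i$, we have $E\tilde D\sim d/2$. For $i<j$, the variable $\xi_j$ is a function of $Y_i$ and the independent Poisson variable $Y_j-Y_i$. Hence $E[\xi_j|Y_i]$ is a Lipschitz function of $Y_i$, with constant at most $(\ell_j-\ell_i)^{-1/2}$. It follows that $|\Cov(\xi_i,\xi_j)|=O(2^{i-j})$, and therefore $E\tilde D_0^2=O(d)$. Thus $ED^2/ED_0^2$ is at least of order $d$, while $\log EN_s=d\log16$. \fbox{}

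\begin{remark}\label{env}
Suppose that the rule is chosen at random, independently of the noises, and is the same for both copies. It may, for example, depend on a hidden change point. If each realization is bounded and satisfies (\ref{rec}), we can apply Theorem~\ref{t1} conditionally on the rule. Conditioning reduces both entropy and variance on average, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{envineq}
ED\le2^{10}\sqrt{\big(1+H(N_s)\big)\Var N(s,t]}
\end{equation}
whenever the right side is finite.
\end{remark}

\section{Stationary processes and proof of Theorem~\ref{t2}}\label{s4}

We now work under the assumptions of Theorem~\ref{t2}. Lemma~\ref{mono} holds for infinite histories, with the same proof. Put $\mathcal F_r=\sigma(h_r)$ and $\mathcal T=\bigcap_r\mathcal F_r$. The first step is to exclude any influence from the infinitely remote past. It requires no condition on $V$.

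\begin{lemma}\label{tail}
The $\sigma$-field $\mathcal T$ is trivial.
\end{lemma}

\textbf{Proof.} Let $g$ be the indicator of an event $\{N(B_1)\ge k_1,\dots,N(B_m)\ge k_m\}$, where the $B_i$ are bounded intervals. For $r$ to the left of these intervals, $E[g|\mathcal F_r]=\Psi_r(h_r)$, where $\Psi_r(h)$ is the mean of $g$ along the continuation of $(r,h)$. By Lemma~\ref{mono}, $\Psi_r$ is increasing.

Take $\tau>0$ with $\rho\tau<1$, and set $g^\tau(N)=g(N-\tau)$. Since the rule is time-homogeneous,
\[
E[g^\tau|\mathcal F_{r+\tau}]=\Psi_r(h_{r+\tau}-\tau).
\]
If there is no arrival in $(r,r+\tau]$, then $h_{r+\tau}-\tau=h_r-\tau\trianglelefteq h_r$. On that event, therefore,
\[
E[g^\tau|\mathcal F_{r+\tau}]\le E[g|\mathcal F_r].
\]
By the ergodic theorem $N(-n\tau,0]/n\to\rho\tau<1$. So the event occurs for infinitely many $r=-n\tau$, and reverse martingale convergence gives $E[g^\tau|\mathcal T]\le E[g|\mathcal T]$. Both sides have the same mean, so they are equal almost surely.

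As $\mathcal T$ is preserved by translations, $E[g|\mathcal T]$ is invariant under all small translations, and hence under all translations. By ergodicity it is constant. The events considered form a $\pi$-system generating $\sigma(N)$. Thus $\mathcal T$ is independent of $N$, and so is trivial. \fbox{}

\medskip

\textbf{Proof of Theorem~\ref{t2}.} a) For $0<a<c$, consider two copies with the same history at time $-c$, independent noises on $(-c,-a]$, and the same noise after $-a$. Let $\omega(a,c)=E|\mu_0-\mu'_0|$ for this pair. Replacing the noise on one subinterval at a time shows that
\begin{equation}\label{tri}
\omega(a,c)\le\omega(a,c')+\omega(c',c)\qquad(a<c'<c).
\end{equation}
The two intensities are independent and identically distributed given what the copies share. Hence
\begin{equation}\label{varrep}
\omega(a,c)=2\int_0^bE\Var\big(\mathbf 1\{\mu_0\ge z\}\ \big|\ h_{-c},\ \hbox{the noise after }-a\big)\,dz .
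\end{equation}
It follows that $\omega(a,c)$ is nonincreasing in $a$ and nondecreasing in $c$.

For fixed noise after $-a$, the indicator in (\ref{varrep}) is a function of $h_{-a}$. By Lemma~\ref{tail} and reverse martingale convergence, its expected conditional variance given $\mathcal F_{-c}$ tends to its variance as $c\to\infty$. Dominated convergence and stationarity then give $\omega(a,c)\to\omega(a)$. With (\ref{tri}) we obtain
\begin{equation}\label{dyadic}
\omega(L)\le\sum_{\ell\in\{L,2L,4L,\dots\}}\omega(\ell,2\ell).
\end{equation}

To bound one term, regard the history $h_0$ as fixing a random rule on $(0,\infty)$, namely $(u,h)\mapsto f((h_0\cup h)-u)$. This rule satisfies (\ref{rec}). Apply (\ref{envineq}) with $s=2\ell$ and $t=3\ell$. The variable $D$ counts the noise points lying between two predictable intensities, so
\[
ED=\int_{2\ell}^{3\ell}E|\mu_u-\mu'_u|\,du=\int_0^\ell\omega(u,u+2\ell)\,du\ \ge\ \ell\,\omega(\ell,2\ell).
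\]
Since $H(N(0,2\ell])\le1+\log(1+2\rho\ell)$, we conclude that
\[
\ell\,\omega(\ell,2\ell)\le2^{10}\sqrt{\big(2+\log(1+2\rho\ell)\big)V(\ell)} .
\]
Inserting this in (\ref{dyadic}) proves (\ref{forget}).

b) The terms of (\ref{forget}) are now $O((\log\ell)^{-1-\eta/2})$, so $\omega(L)\to0$. By Poisson inversion \cite[Lemma 4]{BM}, $N$ can be realized together with a noise $\Pi$ on the whole line that drives it. More precisely, for each $r$ the noise after $r$ is independent of the joint past, and $N$ is the continuation of $(r,h_r)$ with this noise. In any such realization, Jensen's inequality gives
\[
E\,\big|\mu_t-E[\mu_t\,|\,\hbox{the noise in }(t-L,t)]\big|\le\omega(L).
\]
The conditional expectation is a function of the translated noise, and this function does not depend on $t$. Letting $L\to\infty$, we find a measurable $F$ such that, for each $t$, almost surely $\mu_t=\tilde\mu_t$, where $\tilde\mu_t=F(\hbox{the noise before $t$, translated by $-t$})$. The expected number of noise points accepted by exactly one of $\mu$ and $\tilde\mu$ is $\int E|\mu_t-\tilde\mu_t|\,dt=0$. So $N$ is the required function of $\Pi$.

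c) Put $\varphi(x,y)=x\log(x/y)-x+y$. We use the standard consequence of the likelihood formula \cite{Ja,Br}: the relative entropy of one marked point process with respect to another is the expected time integral of $\varphi$, evaluated at their intensities and summed over marks.

Let $\mathcal I$ be the mutual information between $h_0$ and $N\cap(0,L]$. Without knowledge of $h_0$, the intensity at time $u$ is $\hat\mu_u=E[\mu_u|N\cap(0,u)]$. On $[0,b]^2$ we have $\varphi(x,y)\ge(x-y)^2/(2b)$. Also, by stationarity, $E(\mu_u-\hat\mu_u)^2$ is nonincreasing in $u$. Therefore
\begin{equation}\label{lower}
\mathcal I=\int_0^LE\varphi(\mu_u,\hat\mu_u)\,du\ \ge\ \frac L{2b}\,E(\mu_L-\hat\mu_L)^2 .
\end{equation}

For an upper bound, take the pair $(N,N')$ that defines $\omega$. Regard it on $(0,L]$ as a process with three marks: common arrivals, arrivals of $N'$ only, and arrivals of $N$ only. Given $(h_0,h'_0)$, the intensities of these marks are
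\[
\mu\wedge\mu',\qquad(\mu'-\mu)^+,\qquad(\mu-\mu')^+ .
\]
For $0<q\le1/2$, compare this law with the one having intensities $(1-q)\mu'$, $q\mu'$ and $qb$. The second law depends on $h'_0$ but not on $h_0$. Since $h_0$ and $h'_0$ are independent, $\mathcal I$ is at most the mutual information between $h_0$ and the marked process, given $h'_0$. That in turn is at most the expected relative entropy of the first law with respect to the second.

The three terms $\varphi$ add up to at most
\[
b\log\frac1{1-q}+|\mu-\mu'|\log\frac1q+qb\ \le\ |\mu-\mu'|\log\frac1q+3qb .
\]
Choose $q=\bar\omega(L)/(2b)$, or let $q\to0$ if $\bar\omega(L)=0$. Since $2e^{3/2}<9$, this gives $\mathcal I\le L\bar\omega(L)\log(9b/\bar\omega(L))$. The claim follows from (\ref{lower}) and stationarity. \fbox{}

\section{Discussion and concluding remarks}\label{s5}

We give two situations in which (\ref{rec}) follows from the form of the model, even when its parameters are unknown.

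\textbf{Example} \textit{(A repairable system)}. Suppose that each failure leaves a stress that fades with time, so that
\[
\mu_t(h)=\phi\Big(\sum_{u\in h}\kappa(t-u)\Big),
\]
where $\kappa\ge0$ is nonincreasing and $\phi\ge0$ is bounded and nondecreasing. Then (\ref{rec}) holds. The function $\phi$ may have jumps, and $\kappa$ need not be integrable. If the record up to time $s$ is replaced by an independent one, Theorem~\ref{t1} bounds the expected number of later failures that change by a constant times $\sqrt{\log(2+EN_s)\Var N(s,t]}$. By Remark~\ref{env}, the same bound holds if $\phi$ and $\kappa$ switch at a hidden change point, common to both copies, with an arbitrary distribution.

\textbf{Example} \textit{(A source with thresholds on many time scales)}. Consider an emitter whose rate is
\[
f(h)=c_0+\sum_{j\ge1}c_j\,\mathbf 1\big\{|h\cap(-\ell_j,0)|\ge n_j\big\},\qquad c_j\ge0,\quad\sum_jc_j<\infty .
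\]
In discrete time, rules of this kind can have several stationary laws \cite{BK}. Theorem~\ref{t2} applies to each ergodic stationary law separately. Suppose that the Fano factor $V(\ell)/(\rho\ell)$ of such a law is at most $F$ for all $\ell\ge L$. Then
\[
\omega(L)\le C\sqrt{F\rho\log(2+\rho L)/L},
\]
with a universal constant $C$, whatever the windows, weights and thresholds may be.

\bigskip

We close with the two operations in the order (\ref{order}). Monotonicity under only one of them does not suffice for Theorem~\ref{t1}.

First, take the rule
\[
\mu_u(h)=1+\mathbf 1\{h\hbox{ meets }(u-n-1,u-n)\},
\]
which does not decrease when arrivals are added. Let $s=n$ and $t=2n$. The process is Poisson up to time $s$. On $(s,t]$ its intensity is a $1$-dependent function of that Poisson past, so $ED$ is of order $n$ and $ED_0^2=O(n)$. Hence $ED^2/ED_0^2$ is at least of order $n=EN_s$.

Second, every time-dependent pure birth process satisfies (\ref{rec}), with equality, for histories with equally many arrivals. Let the rate after $k$ arrivals be
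\[
(\log2)\,\mathbf 1\{k=0\}\ \hbox{ on }(0,1],\qquad n^2\,\mathbf 1\{1\le k\le n\}\ \hbox{ on }(1,2],\qquad n^2\,\mathbf 1\{k\le n\}\ \hbox{ on }(2,3].
\]
Take $s=1$ and $t=3$. Apart from an exponentially small probability, both copies end with $n+1$ arrivals, so $ED_0^2=O(1)$. With probability $1/2$, however, exactly one copy has an arrival before $s$, and then their later arrivals fall in different unit intervals. Thus $ED^2$ is of order $n^2$, while $H(N_s)=\log2$.

For change-point models whose rates $\lambda_0(k),\lambda_1(k)$ depend on the number of arrivals, (\ref{rec}) is a real restriction, and we have not used the theorem of \cite{DS} on these models. It is observed there that adding an arrival can lower the intensity. Postponing one can do so too. Suppose that $G$ has mass before the $i$-th arrival and after $t$, but none in between. Postponing that arrival by a small $\delta$ multiplies the posterior odds by $e^{\delta(d_i-d_{i-1})}$, where $d_k=\lambda_1(k)-\lambda_0(k)$, and this factor can be less than one.

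Finally, ergodicity alone gives $V(\ell)=o(\ell^2)$, whereas Theorem~\ref{t2}~b) asks for a further logarithmic factor. We have not determined whether $\omega(L)\to0$ for every stationary ergodic process with a bounded increasing rule.

\end{document}
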